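# A Short Proof That Predictive Linear-Gaussian Models Subsume Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A Predictive Linear-Gaussian (PLG) model tracks a dynamical system through the mean and covariance of its next $n$ observations. Rudary, Singh, and Wingate proved that every Linear Dynamical System (LDS) with $n$-dimensional state and scalar observations is equivalent to a PLG of the same dimension. Their proof matches the PLG against the multi-step predictions of the Kalman filter. We give a shorter proof that never estimates the hidden state. The state is cancelled from the observations at the outset, and one induction on the prediction error finishes the argument. The proof needs no stability, observability, or nonsingularity assumption, and it recovers the original parameter formulas. We also give a brief proof of the accompanying consistency theorem.

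## 1 INTRODUCTION

Sequences of real-valued observations are commonly modeled by an LDS, whose hidden state is estimated with the Kalman filter (Kalman, 1960). Predictive state representations (Littman, Sutton, & Singh, 2001) use predictions of future observations as the state instead. Rudary, Singh, and Wingate (2005) introduced a Gaussian model of this kind, the PLG. Their main theorem says that a PLG can reproduce any scalar-output LDS with no increase in dimension. The theorem was later extended to controlled systems and to vector observations (Rudary & Singh, 2006, 2008).

The central difficulty is that a PLG's noise parameters must be constant, although the uncertainty about the hidden state changes with time. The original proof expresses these parameters through the Kalman filter's time-varying covariance and then checks that this covariance cancels. We make the cancellation earlier, in the random variables themselves. The PLG's noise term is unchanged if the hidden state is reset to zero, so uncertainty about that state cannot affect it.

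Both of our tools are classical. Eliminating the state with the Cayley–Hamilton theorem is the standard route from state-space models to ARMA models. It appears in Akaike (1974), who also used predictions of future outputs as a state. Recent accounts of state elimination include Hsu, Hardt, and Hardt (2020) and Agarwal, Suo, Chen, and Hazan (2023, Appendix F). Verifying a predictor by showing that its error is orthogonal to the past is the method of Kalman (1960) and Kailath (1968). The model, the choice of its parameters, and the two theorems are due to Rudary et al. (2005). Our contribution is the shorter argument.

## 2 THE TWO MODELS AND THEIR EQUIVALENCE

An $n$-dimensional LDS generates scalar observations $Y_1,Y_2,\dots$ from hidden states $X_t\in\mathbb R^n$ by

$$X_{t+1}=AX_t+W_t,\qquad Y_t=HX_t+V_t. \tag{1}$$

The initial state $X_1\sim\mathcal N(\widehat x,P)$ and the noise terms $W_t\sim\mathcal N(0,Q)$ and $V_t\sim\mathcal N(0,R)$ are mutually independent. The matrices $A$ and $H$ are arbitrary, and $P$, $Q$, and $R$ may be singular. For $t\ge0$, denote the history and the next $n$ observations by

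$$h_t=(Y_1,\dots,Y_t),\qquad Z_t=(Y_{t+1},\dots,Y_{t+n})^T.$$

**The PLG** An $n$-dimensional PLG has parameters $\mu_0,g,C\in\mathbb R^n$, a covariance matrix $\Sigma_0$, and a variance $\sigma^2$. Let $e_1,\dots,e_n$ be the standard basis vectors, and let $G$ be the matrix with rows $e_2^T,\dots,e_n^T,g^T$. Put

$$s_t=e_1^T\Sigma_te_1,\qquad F_t=G\Sigma_te_1+C_1e_n,\qquad B=\sigma^2e_ne_n^T+GCe_n^T+e_nC^TG^T.$$

In state $(\mu_t,\Sigma_t)$, the PLG predicts that $Z_t\sim\mathcal N(\mu_t,\Sigma_t)$. On seeing $Y_{t+1}$, it moves to the state

$$\mu_{t+1}=G\mu_t+F_t\,(Y_{t+1}-e_1^T\mu_t)/s_t, \tag{2}$$

$$\Sigma_{t+1}=G\Sigma_tG^T+B-F_tF_t^T/s_t. \tag{3}$$

If $s_t=0$, we read $1/s_t$ as $0$. This convention matters only for an observation that is perfectly predictable.

**Equivalence** The parameters $C$ and $\sigma^2$ describe the noise term

$$\eta_t=Y_{t+n+1}-g^TZ_t,$$

which Rudary et al. call $\eta_{t+n+1}$. A PLG is *equivalent* to a system if, when (2) and (3) are run on that system's observations,

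$$\begin{pmatrix}Z_t\\ \eta_t\end{pmatrix}\Bigm|\,h_t\ \sim\ \mathcal N\left(\begin{pmatrix}\mu_t\\0\end{pmatrix},\begin{pmatrix}\Sigma_t&C\\C^T&\sigma^2\end{pmatrix}\right)\qquad\text{for every }t\ge0. \tag{4}$$

Condition (4) says that the PLG's state is correct and that its assumptions about the noise hold. In particular, the PLG gives the correct distribution of $Y_{t+1}$ given $h_t$ at every step. By the chain rule, it therefore gives the correct distribution of the entire future given $h_t$, and this distribution depends on $h_t$ only through $(\mu_t,\Sigma_t)$.

**Theorem 1** (Rudary et al., 2005) *For every LDS of the form (1), there is an equivalent PLG of the same dimension $n$.*

The complete proof is in Appendix A.1. The mechanism is already visible when $n=1$ and $H=1$. With $g=A$,

$$\eta_t=Y_{t+2}-AY_{t+1}=W_{t+1}+V_{t+2}-AV_{t+1}.$$

The state has disappeared, and only noise from after time $t$ remains. Thus $C=-AR$ and $\sigma^2=Q+R+A^2R$, whatever the time and the history.

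## 3 ESTIMATING THE PARAMETERS

The second theorem of Rudary et al. concerns their Consistent Estimation (CE) algorithm. Theorem 1 does not depend on it, but it also has a short proof.

Suppose we have $K$ independent traces of a fixed length $N\ge2n$. Write $y_t^k$ and $z_t^k$ for the values of $Y_t$ and $Z_t$ in trace $k$. With $t$ ranging over $0,\dots,N-n-1$, let $\Gamma$ have rows $\mathrm E[Z_t]^T$ and let $\Lambda$ have entries $\mathrm E[Y_{t+n+1}]$. Define $\widehat\Gamma$ and $\widehat\Lambda$ in the same way from averages over the traces.

CE estimates $\mu_0$ and $\Sigma_0$ by the sample mean and unbiased sample covariance of the $z_0^k$. Its other estimates are

$$\widehat g=(\widehat\Gamma^T\widehat\Gamma)^{-1}\widehat\Gamma^T\widehat\Lambda,\qquad
\widehat C=\frac{\sum_{t,k}z_t^k\,\widehat\eta_t^k}{K(N-n)-1},\qquad
\widehat\sigma^2=\frac{\sum_{t,k}(\widehat\eta_t^k)^2}{K(N-n)-1}, \tag{5}$$

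where $\widehat\eta_t^k=y_{t+n+1}^k-\widehat g^Tz_t^k$.

**Theorem 2** (Rudary et al., 2005) *Suppose that the system has an equivalent $n$-dimensional PLG and that $\Gamma$ has rank $n$. Then the CE estimates converge in probability to that PLG's parameters as $K\to\infty$.*

Appendix A.3 proves that the convergence is in fact almost sure.

## 4 COMPARISON WITH THE EARLIER PROOF

The original proof of Theorem 1 occupies Appendices A.1–A.3 of Rudary et al. (2005). It has four components:

1. A derivation of the PLG update from a cited lemma on Gaussian conditioning.
2. The Kalman filter for the hidden state.
3. A formula for the conditional covariance of any two future observations (their equation (21), whose derivation is omitted).
4. Two matrix calculations, for $C$ and for $\sigma^2$, in which the filter's covariance cancels.

Our proof replaces the last three by the single identity (8) below. It replaces the first by a direct check of the prediction error, so no conditioning formula is needed. It also shows that a suitable $g$ exists and treats zero prediction variance, two points that the original does not spell out. Appendix A.2 confirms that the two constructions give the same PLG.

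The classical ARMA representation does not by itself give Theorem 1. One must still show that the covariance $C$ is constant from an arbitrary initial distribution, and that (2) and (3) are exact from time zero. We therefore borrow only its elimination step, which we prove in place.

**Caveat** This comparison is with the 2005 proof. We have not examined the proofs of the 2006 and 2008 extensions, which concern larger model classes.

## 5 CONCLUSION AND FUTURE WORK

A PLG can reproduce an LDS because a fixed linear combination of $n+1$ consecutive observations is free of the hidden state at the start of that window. Given this fact, the PLG update is one step of linear regression. The cancellation uses only linearity and time invariance, so it is natural to try the same argument on the controlled and vector-valued models.

## A APPENDIX

### A.1 Proof of Theorem 1

We use two standard facts. First, $A^n$ is a linear combination of $I,A,\dots,A^{n-1}$ (Cayley–Hamilton). Second, jointly Gaussian vectors that are uncorrelated are independent.

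**Cancelling the State** By the first fact, we can choose $g$ with

$$HA^n=\sum_{i=1}^n g_iHA^{i-1}. \tag{6}$$

Let $U_t\in\mathbb R^{n+1}$ list the observations that (1) would produce at times $t+1,\dots,t+n+1$ if $X_{t+1}$ were reset to $0$ and the noise were left unchanged. By linearity,

$$Y_{t+i}=HA^{i-1}X_{t+1}+(U_t)_i,\qquad 1\le i\le n+1. \tag{7}$$

The vector $U_t$ is a linear function, the same for every $t$, of the noise at times $t+1,\dots,t+n+1$. So it has mean zero, it is independent of $(X_{t+1},h_t)$, and its covariance matrix $\Omega$ does not depend on $t$.

Put $a=(-g_1,\dots,-g_n,1)^T$ and substitute (7) into the definition of $\eta_t$. By (6) the state cancels, leaving

$$\eta_t=a^TU_t. \tag{8}$$

Hence $\eta_t$ has mean zero and is independent of $(X_{t+1},h_t)$. By (7) and (8), the quantities

$$\sigma^2:=\mathrm{Var}[\eta_t]=a^T\Omega a,\qquad C_i:=\mathrm{Cov}[Y_{t+i},\eta_t]=(\Omega a)_i\quad(1\le i\le n) \tag{9}$$

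do not depend on $t$. Together with $g$, $\mu_0:=\mathrm E[Z_0]$, and $\Sigma_0:=\mathrm{Var}[Z_0]$, they define our PLG.

**Checking the Update** By (2) and (3), $\Sigma_t$ is deterministic and $\mu_t$ is an affine function of $h_t$. All the variables below are therefore jointly Gaussian. We show by induction that

*the error $D_t=Z_t-\mu_t$ has distribution $\mathcal N(0,\Sigma_t)$ and is independent of $h_t$.*

This holds for $t=0$. Assume it holds for $t$. The pair $(D_t,\eta_t)$ is uncorrelated with $h_t$, hence independent of it. Also $\mathrm{Cov}[D_t,\eta_t]=\mathrm{Cov}[Z_t,\eta_t]=C$, because $\mu_t$ is a function of $h_t$. This gives (4) at time $t$.

The definitions of $G$ and $\eta_t$ say that $Z_{t+1}=GZ_t+e_n\eta_t$. Set

$$\varepsilon=Y_{t+1}-e_1^T\mu_t=e_1^TD_t,\qquad \xi=Z_{t+1}-G\mu_t=GD_t+e_n\eta_t.$$

Both have mean zero and are uncorrelated with $h_t$. By bilinearity of covariance,

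$$\mathrm{Var}[\varepsilon]=s_t,\qquad \mathrm{Cov}[\xi,\varepsilon]=F_t,\qquad \mathrm{Var}[\xi]=G\Sigma_tG^T+B.$$

Equation (2) reads $D_{t+1}=\xi-F_t\varepsilon/s_t$. Therefore

$$\mathrm{Cov}[D_{t+1},\varepsilon]=0,\qquad \mathrm{Var}[D_{t+1}]=\mathrm{Var}[\xi]-F_tF_t^T/s_t=\Sigma_{t+1}.$$

(If $s_t=0$, then $\varepsilon=0$ almost surely and $D_{t+1}=\xi$, so both identities still hold.)

Thus $D_{t+1}\sim\mathcal N(0,\Sigma_{t+1})$. It is uncorrelated with $h_t$ and with $\varepsilon$, and so also with $Y_{t+1}=\varepsilon+e_1^T\mu_t$. It is therefore independent of $h_{t+1}$. This completes the induction and proves (4) for every $t$. ∎

### A.2 The Parameters in Closed Form

The proof above does not need the entries of $\Omega$. We compute them only to recover the published formulas. Unrolling (1) gives

$$(U_0)_i=V_i+\sum_{k=1}^{i-1}HA^{k-1}W_{i-k}.$$

Let $S_m=\sum_{k=1}^mA^{k-1}Q(A^{k-1})^T$. Since the noise terms are independent,

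$$\Omega_{ij}=\Omega_{ji}=HA^{j-i}S_{i-1}H^T+\delta_{ij}R,\qquad 1\le i\le j\le n+1.$$

Equation (7) at $t=0$ then gives

$$(\mu_0)_i=HA^{i-1}\widehat x,\qquad (\Sigma_0)_{ij}=HA^{j-1}P(HA^{i-1})^T+\Omega_{ij}.$$

Partition $\Omega$ as

$$\Omega=\begin{pmatrix}\Psi+RI&\Psi_n\\ \Psi_n^T&HS_nH^T+R\end{pmatrix}.$$

The blocks $\Psi$ and $\Psi_n$ so defined are the arrays of the same names in Rudary et al. (2005), and (9) becomes

$$C=\Psi_n-\Psi g-Rg,\qquad \sigma^2=HS_nH^T+R-g^T\Psi_n-C^Tg.$$

These four parameter formulas are their equations (22)–(25). As in their construction, $g$ may be any solution of (6).

### A.3 Proof of Theorem 2

Like the original proof, this one combines a law of large numbers with continuity. Here the two are applied once, to a single vector of fixed length.

Let $m_K$ list the averages over traces of $y_i^k$ and $y_i^ky_j^k$ for $1\le i,j\le N$, and let $m$ list the corresponding expectations. By the strong law of large numbers, $m_K\to m$ almost surely.

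Replace the divisors $K-1$ in the sample covariance and $K(N-n)-1$ in (5) by $K$ and $K(N-n)$. This changes the estimates by factors that tend to $1$. Expanding the products now shows that the estimates equal $\Phi(m_K)$, where $\Phi$ is a rational function that does not depend on $K$. Its denominators are powers of $\det(\widehat\Gamma^T\widehat\Gamma)$. Since $\Gamma$ has rank $n$, $\Phi$ is defined and continuous near $m$. So, almost surely, the estimates are defined for all large $K$ and converge to $\Phi(m)$.

To evaluate $\Phi(m)$, replace each average over traces by an expectation. This returns $\mu_0$ and $\Sigma_0$ directly. By (4),

$$\mathrm E[\eta_t]=0,\qquad \mathrm E[Z_t\eta_t]=C,\qquad \mathrm E[\eta_t^2]=\sigma^2.$$

The first identity gives $\Lambda=\Gamma g$, so the formula for $\widehat g$ returns $g$. The other two then show that the remaining formulas return $C$ and $\sigma^2$. ∎
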